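# The Optimal In-Context Learning Curve for Random High-Dimensional Autoregressive Processes with Discrete Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well any learner can predict, in context, the next token of the process $x_{t+1}=\sigma(Ax_t+\xi_{t+1})$ in $\mathbb R^d$. Each prompt is one trajectory started at zero, with its own Gaussian matrix $A$, Gaussian noise, and length proportional to $d$. The map $\sigma$ is odd and nondecreasing, with at most linearly growing increments. It may be discontinuous, so tokens may be binary or quantized. We assume one scalar stability condition, which holds at every coupling strength for binary tokens. The dynamics need not be contractive. We prove that the optimal excess cross-entropy per coordinate converges, and we identify the limit through one scalar equation. Although the posterior is non-Gaussian and every label is fed back as an input, the dependence between tokens enters the limit only through the spectrum of a prompt-dependent covariance matrix. For bounded $\sigma$, an idealized linear-attention transformer of polynomial depth attains the limit.

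## 1 Introduction

A model that learns in context infers a task from its prompt alone. Tseran and Imaizumi (2026) asked what optimal in-context learning (ICL) is when the prompt is an autoregressive (AR) process whose coefficient, and hence whose second-order moments, vary between prompts. They treat scalar linear processes with long prompts, where least squares is asymptotically efficient. They name vector processes with a Gaussian coefficient matrix, and nonlinear processes, as the next cases.

We study both at once. The prompt is $(x_1,\dots,x_N)$ with $x_{t+1}=\sigma(Ax_t+\xi_{t+1})$. When $\sigma$ is a quantizer, a discrete token is sampled and then fed back, as in a language model. We take $N$ proportional to $d$. The prompt then has a bounded number of observations per unknown parameter, and asymptotic efficiency no longer describes the optimum. We compute the smallest next-token cross-entropy that any architecture can reach in this regime.

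**Contributions**

- Under Assumption 3.2, we find the exact limit of the optimal risk at the last token (Theorem 4.1). The result covers binary tokens and $\tanh$ networks at every coupling strength, and each bounded odd quantizer at all but countably many.
- We give a method for log-concave inference in which the labels generate the later inputs (Lemmas 4.4 and 4.5). It needs only concentration of quadratic forms of the inputs and asymptotic normality of the true pre-activation.
- For bounded $\sigma$, we construct a linear-attention transformer with exact token-wise maps that attains the limit (Proposition 4.6).

## 2 Related work

**ICL of AR processes** Sander et al. (2024) and Zheng et al. (2024) analyze linear attention on noiseless linear processes, and Tseran and Imaizumi (2026) add noise and an MLP. Lu et al. (2025) and Letey et al. (2026) derive high-dimensional learning curves of linear attention for regression. These works concern particular architectures. We ask for the optimum over all learners.

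**Exact learning curves** Barbier et al. (2019) prove the optimal errors of generalized linear models with independent design entries. Universality results such as Montanari and Saeed (2022) also require independent samples. Tieplova et al. (2025) treat linear regression on AR covariates, where responses are not fed back. For generalized linear AR processes, Hall et al. (2019) and Foster et al. (2020) give error bounds rather than limits.

The closest work is Bachschmid-Romano and Opper (2015). They computed learning curves for the binary process with logistic noise by the non-rigorous replica method, and recognized the role of the equal-time correlation matrix. We know of no rigorous limit for discrete tokens. Our Hamilton–Jacobi viewpoint follows Mourrat (2021).

**Random recurrent networks** Mean-field theory for such dynamics was proved over fixed time horizons by Moynot and Samuelides (2002). It predicts chaos at strong coupling (Molgedey et al., 1992). That the covariance matches that of a linear network was proposed for continuous-time networks by Shen and Hu (2025) and derived by a cavity method by Clark (2026). We prove the version we need. The proof uses the recursion of Mézard and Sakellariou (2011) and Gaussian conditioning as in Bolthausen (2014).

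## 3 Preliminaries

**Notation** For $x\in\mathbb R^d$, $|x|$ is the Euclidean norm, $\|x\|_d=|x|/\sqrt d$, and $\langle x\rangle$ is the average of the coordinates. Scalar functions act coordinatewise. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $\operatorname{tr}_d=d^{-1}\operatorname{tr}$. The variable $Z$ is standard normal, and $W_2$ is the quadratic Wasserstein distance. Constants $C,c>0$ and $\theta\in(0,1)$ do not depend on $d$ and may change between lines. *Overwhelming probability* means probability at least $1-Ce^{-cd}$.

### 3.1 Autoregressive process

**Definition 3.1.** Fix $\omega>0$. Let $A\in\mathbb R^{d\times d}$ have i.i.d. $\mathcal N(0,\omega^2/d)$ entries, and let $\xi_t\sim\mathcal N(0,I_d)$ be i.i.d. and independent of $A$. Set
$$x_0=0,\qquad s_{t+1}=Ax_t+\xi_{t+1},\qquad x_{t+1}=\sigma(s_{t+1}).\tag{1}$$

**Assumption 3.2.** The function $\sigma$ is odd, nondecreasing and not identically zero, and $|\sigma(s)-\sigma(s')|\le C_\sigma(1+|s-s'|)$. The map $T(v)=1+\omega^2\mathbb E\sigma(\sqrt vZ)^2$ has a fixed point, and its smallest fixed point $q$ satisfies $T'(q)<1$.

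The assumption holds in the following cases.

- For $\sigma(s)=s$, it holds exactly when $\omega<1$.
- For sign, $\tanh$ and clipping, it holds for every $\omega$, because $T$ is bounded and $(T(v)-1)/v$ is nonincreasing.
- For any bounded, odd, nondecreasing $\sigma\ne0$, it can fail only when $\omega^2$ is one of the countably many critical values of the analytic function $(v-1)/\mathbb E\sigma(\sqrt vZ)^2$.

### 3.2 In-context learning of the process

The learner knows $\sigma$ and $\omega$, sees $x_{1:N}$, and outputs a distribution $Q$ for $x_{N+1}$. Let $P_A$ be the true transition kernel. The optimal excess cross-entropy per coordinate is
$$\mathcal R_{d,N}=\inf_Q\frac1d\,\mathbb E\,\mathrm{KL}\big(P_A(\cdot\mid x_N)\,\|\,Q(\cdot\mid x_{1:N})\big).$$

**Heterogeneous second-order moments** Put
$$p=q-1,\qquad a=q^{-1/2}\,\mathbb E[Z\sigma(\sqrt qZ)],\qquad \rho=\omega^2a^2 .$$
By Cauchy–Schwarz, $0<\rho\le p/q<1$. By Lemma B.3, with overwhelming probability,
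$$\|(aA)^j\|\le C\theta^j\quad\text{for all }j\ge0.\tag{2}$$
On this event define, for $j\ge0$,
$$\Lambda=p(1-\rho)\sum_{k\ge0}(aA)^k(aA^\top)^k,\qquad \Gamma_j=(aA)^j\Lambda,\qquad\Gamma_{-j}=\Gamma_j^\top .$$
Off this event, use the same formulas with $A$ replaced by zero.

Normalized traces of words in $A$ and $A^\top$ converge in probability to those of a circular element. In particular, they vanish in the limit unless the two letters occur equally often. By truncating the series, the spectral law of $\Lambda$ converges to a law $P_\Lambda$ with mean $p$ and compact support in $(0,\infty)$.

Zavatone-Veth (2026) characterizes this law: $F(y)=\int\big(1+\frac{y\lambda}{p(1-\rho)}\big)^{-1}dP_\Lambda(\lambda)$ satisfies $(1+y)F(y)=F(\rho yF(y))$. This makes our limit computable, but the proofs do not use it.

**The scalar channel** For a law $\varrho$ on $\mathbb R$, let $\mathcal I(\varrho)$ be the mutual information between $z\sim\varrho$ and $\sigma(z+Z)$. Define
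$$H(v)=\mathbb E_{\mu\sim\mathcal N(0,p-v)}\,\mathcal I\big(\mathcal N(\mu,v)\big),\qquad0\le v\le p,$$
and extend $H$ linearly beyond $p$. Lemma C.1 shows that $0<H'\le\frac12$ and $-\frac12\le H''\le0$.

### 3.3 Challenges of the problem

Quantization makes the posterior non-Gaussian, so there is no ridge formula to analyze. Removing one observation does not leave an independent sample, because that observation generates all later inputs. Finally, a step function can turn a perturbation of normalized size $\delta$ into one of size $\sqrt\delta$. Fixed-horizon estimates therefore cannot simply be iterated $d$ times.

## 4 Convergence to the optimal learning curve

**Theorem 4.1 (Optimal in-context risk).** *Let the prompt follow Definition 3.1, let Assumption 3.2 hold, and let $d\to\infty$ with $N/d\to\kappa\in(0,\infty)$. The equation*
$$v=\int\frac{\lambda}{1+2\kappa H'(v)\lambda}\,dP_\Lambda(\lambda)\tag{3}$$
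*has a unique solution $v_*\in[0,p]$, and*
$$\mathcal R_{d,N}\longrightarrow H(v_*).$$
*If $\sigma$ is bounded, then the posterior law $\varrho_N$ of $(Ax_N)_1$, with mean $\hat\mu$, also satisfies $\mathbb E\,W_2^2(\varrho_N,\mathcal N(\hat\mu,v_*))\to0$.*

*Remark 4.2 (Interpretation of Theorem 4.1).* With $P_\Lambda$ replaced by a point mass, (3) is the fixed-point equation of Barbier et al. (2019) for independent isotropic examples and a Gaussian prior. Thus the only effect of autoregression on the limit is the covariance $\Lambda$ that the task itself creates. No Lyapunov exponent appears.

For binary tokens, $\sigma=\operatorname{sign}$, we have $p=\omega^2$, $\rho=\frac{2\omega^2}{\pi(1+\omega^2)}$, and
$$H(v)=\mathbb E\,\mathsf h\Big(\Phi\Big(\sqrt{\tfrac{\omega^2-v}{1+v}}\,Z\Big)\Big)-\mathbb E\,\mathsf h(\Phi(\omega Z)),$$
where $\mathsf h$ is binary entropy and $\Phi$ is the normal distribution function. For every admissible $\sigma$, (3) gives the classical rate $H(v_*)\sim1/(2\kappa)$ as $\kappa\to\infty$.

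**Proof outline**

1. We show that quadratic forms of the tokens follow the matrices $\Gamma_j$ along the whole prompt (Lemma 4.3).
2. We compute the information in one token, up to an error quadratic in the lagged posterior overlaps (Lemma 4.4).
3. We turn this into a differential inequality (Lemma 4.5). Appendix A solves it, shows that the lagged overlaps vanish, and proves Theorem 4.1.
4. We realize the optimal predictor with a transformer (Proposition 4.6).

### Step 1. Second-order moments along the prompt

Write $\psi_t=\omega x_t/\sqrt d$ and $\bar N=\lfloor(\kappa+1)d\rfloor$. Let $\mathcal F_t$ be generated by $A$, $\xi_{1:t}$, and any auxiliary randomness independent of $A$ and the noise. The proof of the next lemma is in Appendix B.

**Lemma 4.3 (Quadratic forms of the tokens).** *There are constants $K,R$ and integers $n=n_d\to\infty$, with $n\le\log\log d$, such that:*

*(a) $\max_{t\le\bar N}|\psi_t|\le R$ with overwhelming probability.*

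*(b) For $K\le t\le\bar N$ and any $\mathcal F_t$-measurable matrix $M$ with $\|M\|\le1$, with probability at least $1-Ce^{-n}$,*
$$|\psi_{t+l}^\top M\psi_{t+k}-\operatorname{tr}_d(M\Gamma_{k-l})|\le C\theta^{\max(k,l)}\qquad(0\le k,l\le2n).$$

*(c) Uniformly in these $t$, the law of $(Ax_{t+2n})_1$ given $\mathcal F_t$ converges weakly, in probability, to $\mathcal N(0,p)$.*

### Step 2. The information in one token

We make two changes for Steps 2 and 3.

- Whenever $|\psi_t|>R$, we replace $x_t$ by zero in $Ax_t$ and in $\psi_t$. This alters the process with exponentially small probability.
- We let $A^\circ$ be $A$ with its first row redrawn independently, and compute $\Lambda$ and $\Gamma_j$ from $A^\circ$. When both matrices satisfy (2), this changes each $\Gamma_j$ by $O(1)$ in trace norm.

Lemma 4.3 remains valid after these changes.

Let $w\sim\mathcal N(0,I_d)$ be the first row of $\sqrt dA/\omega$. Put $z_t=w^\top\psi_t$ and $y_t=x_{t+1,1}$. The density of $\sigma(z+Z)$ with respect to the law of $\sigma(Z)$ is
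$$\ell_z(y)=\mathbb E[e^{zZ-z^2/2}\mid\sigma(Z)=y].$$
Level sets of $\sigma$ are intervals or points, so $-1\le\partial_z^2\log\ell_z\le0$.

Let $\mathcal X_t$ be generated by $A^\circ$ and $x_{1:t}$. The posterior of $w$ given $\mathcal X_t$ is
$$\pi_t(w)\propto e^{-|w|^2/2}\prod_{l<t}\ell_{w^\top\psi_l}(y_l),$$
which is also its posterior given $x_{1:t}$ alone. It is 1-strongly log-concave. Such laws have covariance at most $I$ and satisfy the Poincaré and concentration inequalities of the standard Gaussian (Bakry et al., 2014).

For $h=(h_0,h_1,\dots)\in\ell^2$, let $M(h)=\sum_{j\ge0}h_j(\Gamma_j+\Gamma_j^\top)$. We have $\Lambda\succeq p(1-\rho)I$ and $\|\Gamma_j\|\le C\theta^j$. So, for a small constant $c_0$, $M(h)\succeq0$ on the cone
$$\mathcal K=\Big\{h:\Big(\sum_{j\ge1}h_j^2\Big)^{1/2}\le c_0h_0\Big\}.$$
For $h\in\mathcal K$, give the learner the extra observation $O=M(h)^{1/2}w+g$, where $g\sim\mathcal N(0,I_d)$ is independent. Let $\mathcal D_t$ be generated by $\mathcal X_t$ and $O$. The posterior given $\mathcal D_t$ is again 1-strongly log-concave. Denote its covariance by $\Sigma_t$, and define
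$$Y_j(t)=\operatorname{tr}_d(\Sigma_t\Gamma_j),\qquad\Delta(t)=\sum_{j\ge1}Y_j(t)^2,\qquad\varrho_t=\operatorname{law}(z_t\mid\mathcal D_t).$$
We call $Y_j$, $j\ge1$, the lagged overlaps. The proof of the next lemma is in Appendix C.

**Lemma 4.4 (One more token).** *Fix $h\in\mathcal K$. Uniformly in $K+2n\le t\le\bar N$, with $Y_0$ and $\Delta$ evaluated at time $t-2n$,*
$$\big|\mathbb E[\mathcal I(\varrho_t)\mid\mathcal D_{t-2n}]-H(Y_0)\big|\le2\Delta+o_{L^1}(1).$$
*Moreover, $\mathbb E\,W_2^2(\varrho_t,\mathcal N(\mu,Y_0))\le C\,\mathbb E\Delta+o(1)$ for some $\mathcal D_t$-measurable $\mu$.*

### Step 3. A differential inequality for the information

For $t=\lfloor\tau d\rfloor$, define the $\mathcal X_t$-measurable function
$$U(\tau,h)=\frac1d\Big[\mathrm{KL}(\pi_t\,\|\,\mathcal N(0,I_d))+I_{w\sim\pi_t}(w;O)\Big].$$
The symbols $\partial_j$ and $\nabla$ refer to $h$. The proof of the next lemma is in Appendix D.

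**Lemma 4.5 (Evolution of the information).**

*(a) On $\mathcal K$, $|\partial_jU|\le C\theta^j$ and $|\nabla U(\tau,h)-\nabla U(\tau,h')|\le C\sum_j\theta^j|h_j-h_j'|$.*

*(b) For fixed $h$, $\mathbb E\sum_{j\ge0}|\partial_jU(t/d,h)-Y_j(t)|^2=O(1/d)$.*

*(c) For fixed $h$, uniformly over deterministic $0\le\tau<\tau'\le\kappa+1$,*
$$\Big|U(\tau',h)-U(\tau,h)-\int_\tau^{\tau'}H(\partial_0U)\Big|\le2\int_\tau^{\tau'}\sum_{j\ge1}(\partial_jU)^2+o_P(1).$$

### Step 4. Attention attains the optimum

As in Tseran and Imaizumi (2026), the embedding pairs each $x_t$, $t<N$, with $x_{t+1}$. A layer consists of a token-wise map and one unmasked linear attention head. We idealize the MLP by treating the token-wise map as exact. The proof is in Appendix E.

**Proposition 4.6 (An optimal transformer).** *In the setting of Theorem 4.1, let $\sigma$ be bounded. There is such a transformer, with $O(d^6)$ layers and output $\bar\mu\in\mathbb R^d$, for which the prediction $\operatorname{law}(\sigma(\bar\mu+\sqrt{1+v_*}\,\xi))$, $\xi\sim\mathcal N(0,I_d)$, has risk converging to $H(v_*)$.*

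## 5 Discussion

Theorem 4.1 gives an exact benchmark for in-context learners on a self-generating sequence of discrete tokens. It also gives a precise role to the heterogeneous second-order moments emphasized by Tseran and Imaizumi (2026). In this model, their spectrum is the only feature of the input sequence that the optimal risk retains.

### 5.1 Limitations

The coefficients and the noise are Gaussian. The process starts at zero rather than at stationarity. Oddness excludes ReLU. We give no convergence rate in $d$ and report no experiments. Proposition 4.6 is an existence result with a large depth, and it makes no claim about training.

### 5.2 Future work

A non-monotone $\sigma$ can destroy log-concavity, and the learning curve may then have jumps. It also remains open whether a depth independent of $d$ suffices to come within a fixed distance of $H(v_*)$.

# Appendix

- Appendix A proves Theorem 4.1 from the lemmas.
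- Appendix B proves Lemma 4.3.
- Appendix C proves Lemma 4.4.
- Appendix D proves Lemma 4.5.
- Appendix E proves Proposition 4.6.

## A Proof of the main statement

**Part I. Reduction.** The posterior predictive law is optimal. It is a product law, because the rows of $A$ are independent given the prompt. By symmetry, $\mathcal R_{d,N}=\mathbb E\,\mathcal I(\varrho_N)$.

The posterior covariance is at most $I$, so $\mathcal I(\varrho_N)\le\frac12\log(1+|\psi_N|^2)$. In the original process this bound has $L^2$ norm $O(d)$, since $|x_{t+1}|\le C(\sqrt d+\|A\||x_t|+|\xi_{t+1}|)$. By Lemma 4.3(a), the truncation in Step 2 changes the risk by $o(1)$. For bounded $\sigma$ we take $R$ so large that truncation never occurs.

The right side of (3) maps $[0,p]$ continuously into itself, so a solution exists. Fix any solution $v_*$. Put $\beta=H'(v_*)>0$ and $\mathbf e=(1,0,0,\dots)$.

**Part II. Continuity in time.** Bounded subsets of $\mathcal K$ are totally bounded in the metric $\sum_j\theta^j|h_j-h_j'|$. By Lemma 4.5(a), part (c) of that lemma therefore holds simultaneously for all $h$ in a bounded set. In particular, $|U(\tau',h)-U(\tau,h)|\le C\delta+o_P(1)$ when $|\tau'-\tau|\le\delta$.

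Let $L$ be a Lipschitz constant of $\nabla U$ in $\ell^2$. Suppose two functions with $L$-Lipschitz gradients differ by at most $\varepsilon$ on a ball of radius $\sqrt\delta$. Then their gradients at its center differ by at most $2\varepsilon/\sqrt\delta+L\sqrt\delta$. Each $h\in\mathcal K$ lies within $C\sqrt\delta$ of the center of such a ball contained in $\mathcal K$. Hence
$$|\nabla U(\tau',h)-\nabla U(\tau,h)|\le C\sqrt\delta+o_P(1).\tag{4}$$
The gradients are bounded, so (4) can be integrated in Lemma 4.5(c). Uniformly over bounded $h$, this gives
$$|U(\tau+\delta,h)-U(\tau,h)-\delta H(\partial_0U(\tau,h))|\le2\delta\sum_{j\ge1}\partial_jU(\tau,h)^2+C\delta^{3/2}+o_P(1).\tag{5}$$

**Part III. Exchanging the extra observation for tokens.** Fix $\delta_0\in(0,\kappa)$ and let $h(\tau)=(\kappa-\tau)\beta\mathbf e$. Choose $\eta>0$ so that the ball of radius $\eta$ around $h(\tau)$ lies in $\mathcal K$ for all $\tau\le\kappa-\delta_0$. For $|h|\le\eta$, define
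$$u(\tau,h)=U(\tau,h(\tau)+h)-U(0,h(0))-\tau\big(H(v_*)-\beta v_*\big)-v_*h_0 .$$
Then $\nabla u=\nabla U-v_*\mathbf e$. Combine (5), a Taylor expansion in $h$, and the bound $|H(v)-H(v_*)-\beta(v-v_*)|\le(v-v_*)^2$. We obtain
$$|u(\tau+\delta,h)-u(\tau,h)|\le C\delta|\nabla u(\tau,h)|^2+C\delta^{3/2}+o_P(1).\tag{6}$$

At time zero the posterior is Gaussian, so
$$\partial_jU(0,h(0))=\operatorname{tr}_d\big(\Gamma_j(I+2\kappa\beta\Lambda)^{-1}\big).$$
For $j=0$ this tends to $v_*$ by (3). For $j\ge1$, approximate the matrix in operator norm by polynomials in $A^\circ$ and $A^{\circ\top}$. Every word has $j$ more letters $A^\circ$ than $A^{\circ\top}$, so the limit is zero. Thus $u(0,0)=0$ and $\nabla u(0,0)=o_P(1)$.

**Part IV. A Gronwall argument.** Put
$$G(\tau)=\sup_{|h|\le\eta}\big(|u(\tau,h)|-2L|h|^2\big),\qquad b(\tau)=|\nabla u(\tau,0)| .$$
By Part III, $G(0)=o_P(1)$.

Test the supremum at $h=\pm\varepsilon\nabla u(\tau,0)$, with the sign of $u(\tau,0)$. Since $b$ is bounded, a small constant $\varepsilon$ is admissible, and $G\ge\varepsilon b^2-3L\varepsilon^2b^2$. Hence $b^2\le C_\eta G$.

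By (6) and $|\nabla u(\tau,h)|\le b(\tau)+L|h|$,
$$G(\tau+\delta)\le\sup_{|h|\le\eta}\big(|u(\tau,h)|-(2L-C\delta)|h|^2\big)+C\delta b(\tau)^2+C\delta^{3/2}+o_P(1).$$
Take $\delta$ with $C\delta\le L/2$. If $|h|\ge2b/L$, the expression in the supremum is at most $|u(\tau,0)|+b|h|-L|h|^2/2\le G(\tau)$. Otherwise it is at most $G(\tau)+C\delta b^2$. Therefore
$$G(\tau+\delta)\le(1+C_\eta\delta)G(\tau)+C\delta^{3/2}+o_P(1).$$
Iterating over a grid of mesh $\delta$ gives $G(\kappa-\delta_0)\le C_\eta\sqrt\delta+o_P(1)$. As $\delta$ is arbitrary, $b(\kappa-\delta_0)\to0$ in probability.

**Part V. Final result.** By (4) and Lemma 4.5(a),
$$\big|\nabla U\big((N-2n)/d,0\big)-v_*\mathbf e\big|\le C\sqrt{\delta_0}+o_P(1),$$
where $C$ does not depend on $\delta_0$. Let $\delta_0\to0$. By Lemma 4.5(b) at $h=0$, we have $Y_0(N-2n)\to v_*$ and $\Delta(N-2n)\to0$ in probability. Both variables are bounded.

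The first limit holds for every solution of (3), so the solution is unique. Lemma 4.4 now gives both convergence claims, since replacing $\mu$ by the posterior mean can only decrease $W_2$. ∎

## B Proofs related to the dynamics

Write $\sigma_v(m)=\mathbb E\sigma(m+\sqrt vZ)$ and $V_v(m)=\operatorname{Var}\sigma(m+\sqrt vZ)$. For $v$ in a compact subset of $[1,\infty)$, differentiating the Gaussian density shows two facts. The functions $\sigma_v'$ and $V_v$ are bounded, and $\sigma_v,\sigma_v',V_v$ are Lipschitz in $(m,v)$. Note that $\sigma_v(0)=0$ and $\sigma_q'(0)=a$.

The symbols $\mathbb P_x$ and $\mathbb E_x$ refer to (1) started at $x$, with $A$ fixed.

**Lemma B.1 (Continuity and concentration).**

*(a) If $\|m-m'\|_d=\delta$, then $\mathbb E\|\sigma(m+\xi)-\sigma(m'+\xi)\|_d^2\le C(\delta+\delta^2)$.*

*(b) Fix $k$ and $\varepsilon>0$. If $\|A\|\le3\omega$ and $f(x_1,\dots,x_k)$ is 1-Lipschitz in each argument for $\|\cdot\|_d$, then $\mathbb P_x(|f-\mathbb E_xf|>\varepsilon)\le Ce^{-cd}$, uniformly in $A,x,f$.*

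*Proof.* (a) In coordinate $i$, the absolute difference is at most $C_\sigma(1+|m_i-m_i'|)$. By monotonicity, its mean is $|\sigma_1(m_i)-\sigma_1(m_i')|\le C|m_i-m_i'|$. Multiply the two bounds and average over $i$.

(b) By (a) and Jensen's inequality, each function $\mathbb E_x[f\mid x_{1:j}]$ has a concave modulus of continuity independent of $d$. It is thus uniformly approximable by Lipschitz functions. Summing martingale increments reduces the claim to one step and a Lipschitz function.

Let $\sigma^\delta(s)$ be the average of $\sigma$ over $[s-\delta,s+\delta]$. This function is Lipschitz. The variables $|\sigma-\sigma^\delta|(m_i+\xi_i)$ are independent and bounded, with mean at most $C\delta$. By Hoeffding's inequality, $\|(\sigma-\sigma^\delta)(m+\xi)\|_d^2\le C\delta$ with overwhelming probability, and the same bound holds in expectation. Take $\delta$ small and apply Gaussian concentration with $\sigma^\delta$ in place of $\sigma$. ∎

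For an initial state $x$, define
$$m_1=Ax,\quad q_1=1,\quad u_k=\sigma_{q_k}(m_k),\quad m_{k+1}=Au_k,\quad q_{k+1}=1+\omega^2\langle V_{q_k}(m_k)\rangle .\tag{7}$$
The fluctuations $\tilde s_k=s_k-m_k$ and $\tilde x_k=x_k-u_k$ obey exactly
$$\tilde x_0=0,\qquad\tilde s_{k}=A\tilde x_{k-1}+\xi_{k},\qquad\tilde x_k=\sigma(m_k+\tilde s_k)-\sigma_{q_k}(m_k).\tag{8}$$
Put $D_k=\operatorname{diag}\sigma_{q_k}'(m_k)$ and $B_k=\operatorname{diag}V_{q_k}(m_k)-q_kD_k^2$. Define $Q_{00}=0$ and
$$Q_{kk}=D_k(I+AQ_{k-1,k-1}A^\top)D_k+B_k,\qquad Q_{kl}=D_kAQ_{k-1,l}\quad(l<k).$$

**Lemma B.2 (Linearization from every initial state).** *Fix $n,R_0,\varepsilon>0$ and $\lambda\in\mathbb R$. With overwhelming probability over $A$, the following hold for all $\|x\|_d\le R_0$, $1\le l\le k\le n$ and $0\le J<k$:*

*(i) $|\mathbb E_x\|\tilde s_k\|_d^2-q_k|\le\varepsilon$ and $\mathbb E_x\|\mathbb E_x[\tilde s_k\mid\xi_{1:J}]\|_d^2\le q_k\prod_{j=J+1}^k(1-1/q_j)+\varepsilon$.*

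*(ii) $\|\mathbb E_x\tilde x_k\tilde x_l^\top-Q_{kl}\|_1\le\varepsilon d$.*

*(iii) $\langle|\mathbb E_xe^{i\lambda\tilde s_k}-e^{-\lambda^2q_k/2}|\rangle\le\varepsilon$.*

*Proof.* **Part I. Deterministic means.** Let $m_1,\dots,m_n$ be arbitrary deterministic vectors. Define $q_k$ by the last formula in (7), and run (8). Uniformly in $m$, the $q_k$ are bounded and $|\tilde x_{k,i}|\le C(1+|\tilde s_{k,i}|)$. In Parts I and II, $O(\cdot)$ is a bound in every $L^r$ over $A$ and the noise, uniform in $m$.

Run a second, primed copy with the same $A$, sharing the noise up to time $J$ only. Define numbers $r_k$ as follows. Start from $r_J=q_J$ if $J\ge1$, and from $r_1=0$ if $J=0$. Then set
$$r_{k+1}=\omega^2\big\langle\operatorname{Cov}(\sigma(m_k+\zeta),\sigma(m_k+\zeta'))\big\rangle,$$
where $(\zeta,\zeta')$ is a centered Gaussian pair with variances $q_k$ and covariance $r_k$. The Hermite expansion gives $0\le r_{k+1}\le(r_k/q_k)(q_{k+1}-1)$. Hence $r_k\le q_k\prod_{j=J+1}^k(1-1/q_j)$.

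Let $\mathbf s_k$ have the single column $\tilde s_k$ if $k\le J$, and the two columns $\tilde s_k,\tilde s_k'$ otherwise. Let $\mathbf x_{k-1}$ hold the corresponding inputs. Let $\bar\Xi_k$ be $q_k$ in the first case, and the $2\times2$ matrix with diagonal $q_k$ and off-diagonal $r_k$ in the second.

Condition on the past $\mathbf s_1,\dots,\mathbf s_{k-1}$. By Gaussian conjugacy, the rows of $\mathbf s_k$ are independent Gaussians. Their mean matrix and common covariance are
$$\mu=[\mathbf s_1\cdots\mathbf s_{k-1}](I+G)^{-1}G',\qquad\Xi=I+G''-G'^\top(I+G)^{-1}G'\succeq I .$$
Here $G,G',G''$ are the old–old, old–new and new–new blocks of $\omega^2/d$ times the Gram matrix of $[\mathbf x_0\cdots\mathbf x_{k-2}\mid\mathbf x_{k-1}]$.

We claim that
$$\|\mu\|_F=O(1),\qquad\Xi=\bar\Xi_k+O(d^{-1/2}).\tag{9}$$
This is clear for $k=1$. On $\Xi\succeq I$, the Gaussian mean of a measurable function of polynomial growth has polynomially bounded first and second derivatives in $(\mu_i,\Xi)$. Suppose (9) holds up to step $k$. The first-order expansion and conditional independence show that coordinate averages of such functions of $\mathbf s_k$ are within $O(d^{-1/2})$ of their values under $\mathcal N(0,\bar\Xi_k)$.

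Also, the conditional mean of $\tilde x_k$ has norm $O(1)$. Its inner products with earlier inputs are therefore $O(\sqrt d)$, and so are those of $\tilde x_k$ itself. At step $k+1$ we thus have $G'=O(d^{-1/2})$ and $I+G''=\bar\Xi_{k+1}+O(d^{-1/2})$. Since $\|(I+G)^{-1}\|\le1$, (9) follows.

The squared norm of a conditional mean is the expected inner product of the two copies. The averaging estimate therefore proves (i) and, with $J=0$, (iii), with errors $o_P(1)$.

**Part II. The nonlinear residual.** Take $J=0$ and $g_k=\tilde x_k-D_k\tilde s_k$. Under $\mathcal N(0,q_k)$, each coordinate of $g_k$ is orthogonal to $1$ and to $\tilde s_{k,i}$, and has variance $(B_k)_{ii}$. So the Gaussian mean of $g_{k,i}g_{k,i}'$ vanishes at $(0,q_kI_2)$, together with its first derivatives. By (9), the numbers $P_i=\mathbb E[g_{k,i}g_{k,i}'\mid\text{past}]$ satisfy $\sum_i|P_i|=O(1)$.

Let $f$ be $g_k$, $\tilde s_k$, or $\tilde x_l$ with $l<k$, and put $P_j'=\mathbb E[f_jf_j'\mid\text{past}]$. By Part I, $|\sum_jP_j'|+\max_j|P_j'|=O(\sqrt d)$. Conditional independence of the rows gives
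$$\mathbb E_A\sum_{i\ne j}(\mathbb E_\xi g_{k,i}f_j)^2=\mathbb E\sum_{i\ne j}P_iP_j'=O(\sqrt d).$$
For the diagonal, let $c_i=(B_k)_{ii}$ if $f=g_k$, and $c_i=0$ otherwise. The first-order expansion gives
$$\mathbb E_A\sum_i(\mathbb E_\xi g_{k,i}f_i-c_i)^2=\mathbb E\sum_i(g_{k,i}f_i-c_i)(g'_{k,i}f'_i-c_i)=O(\sqrt d).$$
Thus $\|\mathbb E_\xi g_kf^\top-\operatorname{diag}(c_i)\|_1=o_P(d)$.

Now substitute $\tilde x_k=D_k\tilde s_k+g_k$ and use the exact identities
$$\mathbb E_\xi\tilde s_k\tilde s_k^\top=I+A\,\mathbb E_\xi[\tilde x_{k-1}\tilde x_{k-1}^\top]A^\top,\qquad\mathbb E_\xi\tilde s_k\tilde x_l^\top=A\,\mathbb E_\xi\tilde x_{k-1}\tilde x_l^\top\quad(l<k).$$
Induction gives (ii) with error $o_P(d)$.

**Part III. Uniformity.** We have shown that there is $\varepsilon_d\to0$ with the following property for large $d$. For each deterministic $m$, the set $\mathcal A_m$ of matrices with norm at most $3\omega$ that satisfy (i)–(iii) with tolerance $\varepsilon_d$ has probability at least $1/2$. By Gaussian isoperimetry, $A$ is within Frobenius distance $b$ of $\mathcal A_m$, except with probability $e^{-b^2d/(2\omega^2)}$.

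When $\|A\|\le3\omega$, the sequences $m$ produced by (7) are bounded in $\|\cdot\|_d$. They are covered by a deterministic $\delta$-net with $e^{C_\delta d}$ points. Choose $b=b(\delta)$ large and take a union bound. With overwhelming probability, every such $m$ has a net point $\hat m$ within $\delta$ and a matrix $\hat A\in\mathcal A_{\hat m}$ with $\|A-\hat A\|_F\le b$.

Run (8) for $(A,m)$ and for $(\hat A,\hat m)$ with the same noise, and call the second solution $(\hat s,\hat x)$. By (ii) for $\hat A$,
$$\mathbb E_\xi\|(A-\hat A)\hat x_k\|_d^2\le b^2d^{-1}\|\mathbb E_\xi\hat x_k\hat x_k^\top\|\le b^2(C/d+\varepsilon_d)\to0 .$$
By Lemma B.1(a) and induction, the two solutions are within $\varpi(\delta)+o(1)$ in mean square for $\|\cdot\|_d$, where $\varpi(\delta)\to0$ as $\delta\to0$. The two versions of $q_k$ differ by at most $C\delta$, and those of $Q_{kl}$ by at most $(C\delta+o(1))d$ in trace norm.

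All expectations in (i)–(iii) are continuous under these changes. For (ii), use $\|\mathbb Eff'^\top\|_1\le(\mathbb E|f|^2\,\mathbb E|f'|^2)^{1/2}$. Taking $\delta$ small finishes the proof. ∎

**Lemma B.3 (Contraction of products).** *For each $C_0$ there are $r\in\mathbb N$ and $\eta>0$ such that, with overwhelming probability, $\|\prod_{k=1}^rA(aI+E_k)\|\le\frac12$ for all diagonal $E_k$ with $\|E_k\|\le C_0$ and $\|E_k\|_F\le\eta\sqrt d$.*

*Proof.* Condition on the convex event $\|A\|\le3\omega$, which preserves Gaussian concentration. Bai and Yin (1986) show that $\limsup_d\|A^j\|\le(j+1)\omega^j$ for fixed $j$. Hence $\|A^j\|\le(j+2)\omega^j$ for $j\le r$ with overwhelming probability.

Expand the product. The terms with at most one factor $E_k$ have total norm at most $C(r+2)^3\rho^{(r-1)/2}$. Fix $r$ so that this is at most $1/4$.

Every other term contains a factor $EA^jE'$ with $1\le j<r$. At most $\eta d$ entries of $E$ exceed $\sqrt\eta$ in absolute value. So
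$$\|EA^jE'\|\le C\sqrt\eta+C_0^2\sup|u^\top A^ju'|,$$
where the supremum is over unit vectors with at most $\eta d$ nonzero entries.

For fixed $u,u'$, the form is Lipschitz in $A$. By orthogonal invariance, its mean is $u^\top u'\,\mathbb E\operatorname{tr}_dA^j\to0$. The sparse vectors have a net of size $\exp(C\eta\log(1/\eta)d)$. The supremum is thus at most $C\sqrt{\eta\log(1/\eta)}$ with overwhelming probability. Take $\eta$ small. ∎

Write $\delta_k(x)=\|m_k\|_d+|q_k-q|$.

**Lemma B.4 (An invariant set of states).** *There are constants $K,R_0$ such that, with overwhelming probability over $A$, some set $\mathcal G\subset\{\|x\|_d\le R_0\}$ contains $0$ and has the following properties. For every $x\in\mathcal G$, we have $\delta_k(x)\le C\theta^k$ for all $k\ge1$, and $\mathbb P_x(x_k\notin\mathcal G)\le Ce^{-cd}$ for $K\le k<2K$.*

*Proof.* **Local stability.** When $\delta_k$ is small, $m_{k+1}=A(aI+E_k)m_k$, where $E_k$ is diagonal and bounded and $\|E_k\|_F\le C\delta_k\sqrt d$. Since $0\le T'(q)<1$, we also have $|q_{k+1}-q|\le\theta|q_k-q|+C\|m_k\|_d$.

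By Lemma B.3, $r$ steps halve $\|m\|_d$, while $|q_{k+r}-q|\le\theta|q_k-q|+C'\|m_k\|_d$. So $|q_k-q|+4C'\|m_k\|_d$ contracts every $r$ steps. There is thus $\varepsilon_0\in(0,1)$ such that $\delta_k\le\varepsilon_0$ implies $\delta_{k+j}\le C\theta^j$ for all $j$.

**The set.** Put $\varepsilon=(\varepsilon_0/11)^2$ and $R_0=C_\sigma(q+3)+1$. From $x=0$ we have $m_k=0$, and $q_k\uparrow q$ because $T$ is nondecreasing. Choose $L$ with $\delta_L(0)\le\varepsilon_0$ and $(q+1)(1-\frac1{q+1})^L\le\varepsilon$. Define
$$\mathcal G=\{x:\|x\|_d\le R_0,\ \delta_L(x)\le\varepsilon_0\}.$$
The first property follows from local stability. Choose $K$ so that $\delta_k\le\varepsilon$ on $\mathcal G$ for $k\ge K$. Apply Lemma B.2 with horizon $2K+L$ and tolerance $\varepsilon$.

**Invariance.** Let $x\in\mathcal G$ and $K\le k<2K$. By (i), $\mathbb E_x\|x_k\|_d\le R_0-1$. By Lemma B.1(b), $\|x_k\|_d\le R_0$ with overwhelming probability.

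We estimate the conditional mean and the average conditional variance of $s_{k+L}$, given $\xi_{1:k}$, in two ways.

- Apply (i) from $x$ with $J=k$. The conditional mean has expected $\|\cdot\|_d$-norm at most $\varepsilon+\sqrt{2\varepsilon}$. The expected conditional variance is within $4\varepsilon$ of $q$.
- Apply (i) from $x_k$ with $J=0$, when $\|x_k\|_d\le R_0$. The conditional mean is within $\sqrt\varepsilon$ of $m_L(x_k)$, and the conditional variance is within $2\varepsilon$ of $q_L(x_k)$. For all other $x_k$, these two differences are bounded by a constant.

Hence $\mathbb E_x\|m_L(x_k)\|_d+|\mathbb E_xq_L(x_k)-q|\le10\sqrt\varepsilon+o(1)$. The maps $m_L$ and $q_L$ are Lipschitz for $\|\cdot\|_d$. By Lemma B.1(b), $\delta_L(x_k)\le11\sqrt\varepsilon=\varepsilon_0$ with overwhelming probability. ∎

*Proof of Lemma 4.3.* By Lemma B.4 and a union bound, $x_t\in\mathcal G$ for all $K\le t\le\bar N$ with overwhelming probability. Lemma B.1(b) bounds the first $K$ states. This proves (a).

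Let $x\in\mathcal G$. Then $\|u_k\|_d\le C\theta^k$, and
$$\|D_k-aI\|_F+\|B_k-(V_q(0)-qa^2)I\|_F\le C\theta^k\sqrt d .$$
By Lemma B.3, $\|D_kA\cdots D_{l+1}A\|\le C\theta^{k-l}$, so all $Q_{kl}$ have uniformly bounded norm.

Since $\omega^2(a^2+V_q(0)-qa^2)=p(1-\rho)$, the errors $E_{kl}=\omega^2Q_{kl}-\Gamma_{k-l}$ satisfy
$$E_{kk}=a^2AE_{k-1,k-1}A^\top+O(\theta^kd),\qquad E_{kl}=aAE_{k-1,l}+O(\theta^kd)\quad(l<k)$$
in trace norm. By (2), $\|E_{kl}\|_1\le C\theta^kd$ after increasing $\theta$.

Fix $n$, and apply Lemma B.2 with horizon $2n+1$ and an arbitrarily small $\varepsilon$. Part (ii) also gives $|\mathbb E_x\tilde x_k|^2\le C+\varepsilon d$. With $u_0=x$, we conclude that
$$\|\omega^2\mathbb E_xx_kx_l^\top-\Gamma_{k-l}\|_1\le C\theta^kd\qquad(0\le l\le k\le2n).$$
By polarization, $x_l^\top Mx_k/d$ is a difference of squares of Lipschitz functions with bounded moments. It concentrates by Lemma B.1(b). The Markov property gives the inequality in (b) with probability tending to one, uniformly in $t$ and $M$. The case $l>k$ follows by transposing $M$.

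Part (iii) and exchangeability of the coordinates give, for fixed $n$ and $\lambda$,
$$\limsup_d\max_{K\le t\le\bar N}\mathbb E\big|\mathbb E[e^{i\lambda s_{t+2n+1,1}}\mid\mathcal F_t]-e^{-\lambda^2q/2}\big|\le C(1+\lambda^2)\theta^{2n}.$$
Divide by the factor $e^{-\lambda^2/2}$ contributed by the last noise. The variables $(Ax_{t+2n})_1$ are tight, by exchangeability and the bounds on $\|A\|$ and on the states. A diagonal argument over $n$ and rational $\lambda$ gives a slowly growing $n_d$ for which (b) and (c) hold. ∎

## C Proofs related to the information in one token

We use the following identities (Payaró and Palomar, 2009). Let $O=M^{1/2}w+g$ and $\Sigma=\operatorname{Cov}(w\mid O)$. The first two derivatives of $I(w;O)$ in $M$, along symmetric directions $B$ and $B'$, are
$$\tfrac12\mathbb E\operatorname{tr}(B\Sigma)\qquad\text{and}\qquad-\tfrac12\mathbb E\operatorname{tr}(B\Sigma B'\Sigma).\tag{10}$$

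**Lemma C.1 (The scalar channel).** *We have $0<H'\le\frac12$ and $-\frac12\le H''\le0$. The functional $\mathcal I$ is $W_2$-continuous, and $\mathcal I(\varrho)\le\frac12\log(1+\operatorname{Var}\varrho)$.*

*Proof.* Let $\mu\sim\mathcal N(0,p-v)$, $z\sim\mathcal N(\mu,v)$, $s=z+Z$, $y=\sigma(s)$ and $u=1+v$. The chain rule gives
$$H(v)=I(z;y)-\tfrac12\log(q/u)+I(\mu;s\mid y),$$
and $I(z;y)$ does not depend on $v$. The variable $\mu$ is equivalent to a Gaussian observation of $s$ with precision $1/u-1/q$. Let $V=\operatorname{Var}(s\mid\mu,y)\in[0,u]$. By (10),
$$2H'(v)=\frac{\mathbb E(u-V)}{u^2},\qquad2H''(v)=-\frac{\mathbb E(u-V)^2}{u^4}.$$
Restricting a Gaussian to a proper interval strictly reduces its variance, so $H'>0$.

The bound on $\mathcal I$ follows from data processing. For continuity, put $f(u)=u\log u$ and now take $y=\sigma(Z)$. Then
$$\mathcal I(\varrho)=\mathbb E\int f(\ell_z(y))\,d\varrho-\mathbb Ef\Big(\int\ell_z(y)\,d\varrho\Big).$$
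The function $\mathbb Ef(\ell_z(y))$ is continuous in $z$ and lies in $[0,z^2/2]$, so the first term is $W_2$-continuous. For each $y$, $\ell_z(y)$ is bounded and continuous in $z$, so both integrands converge pointwise. The second integrand lies between $-1$ and the first. Generalized dominated convergence applies. ∎

*Proof of Lemma 4.4.* **Part I. Integration by parts.** Write $\mathcal D=\mathcal D_{t-2n}$. Let $\pi$ be the posterior given $\mathcal D$, with mean $m$ and covariance $\Sigma$.

There is a matrix function $S(w)$ with $\|S\|\le1$ and $\mathbb E_\pi[(w-m)F]=\mathbb E_\pi[S\nabla F]$, called a Stein kernel (see Fathi, 2019). Indeed, let $P_u$ be the Langevin semigroup of $\pi$. The Jacobian of $P_u\mathrm{id}$ has norm at most $e^{-u}$, and its integral over $u>0$ is such a kernel.

Index time backwards by putting
$$\zeta_j=(w-m)^\top\psi_{t-j},\qquad\varepsilon_l=\xi_{t-l+1,1},\qquad z=z_t,\qquad\mu=m^\top\psi_t .$$
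Let $\mathcal E$ be generated by $\mathcal D_t$ and the unquantized values $z_{t-l}+\varepsilon_l$, $1\le l\le2n$. Each $\zeta_l+\varepsilon_l$ is then $\mathcal E$-measurable.

Given $\mathcal E$, the law of $w$ is $\pi$ times a Gaussian likelihood whose logarithmic gradient is $\sum_{l=1}^{2n}\varepsilon_l\psi_{t-l}$. Applying the Stein identity to $F$ times this likelihood gives
$$\mathbb E[(w-m)F\mid\mathcal E]=\mathbb E\Big[S\Big(\nabla F+F\sum_{l=1}^{2n}\varepsilon_l\psi_{t-l}\Big)\Bigm|\mathcal E\Big].\tag{11}$$
Here $F$ may also depend on $\mathcal E$-measurable variables, which the gradient holds fixed.

Take $F=e^{i\lambda z}$, with $\lambda$ in a compact set, and multiply (11) by $\psi_{t-j}^\top$ for $0\le j\le n$. The matrix $S(w)$ is $\mathcal F_{t-2n}$-measurable. By Lemma 4.3(b) and boundedness, $\psi_{t-j}^\top S\psi_{t-l}$ is within $C\theta^n$ of $\operatorname{tr}_d(S\Gamma_{j-l})$ in $L^4$, for $0\le l\le2n$.

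Next we replace $S$ by $\Sigma$. Let $\Gamma=\Gamma_{j-l}$, and let $F'$ be $F$ or $\varepsilon_lF$. Apply the $i$th coordinate of (11) to $(\Gamma^\top(w-m))_iF'$ and sum over $i$. Since $|w-m|=O(\sqrt d)$ in every $L^r$,
$$\mathbb E[\operatorname{tr}_d(S\Gamma)F'\mid\mathcal E]=\mathbb E\big[d^{-1}(w-m)^\top\Gamma(w-m)F'\mid\mathcal E\big]+O_{L^2}(n/\sqrt d).$$
By concentration under $\pi$, the normalized quadratic form equals $Y_{j-l}+O_{L^4}(d^{-1/2})$. Using $Y_{-j}=Y_j$, we obtain for $0\le j\le n$
$$\mathbb E[\zeta_jF\mid\mathcal E]=\mathbb E\Big[\Big(i\lambda Y_j+\sum_{l=1}^{2n}Y_{j-l}\varepsilon_l\Big)F\Bigm|\mathcal E\Big]+O_{L^2}\big(n\theta^n+n^2/\sqrt d\big).\tag{12}$$

**Part II. The conditional law is Gaussian.** Let $\nu=\mathbb E[z\mid\mathcal E]$. The $\varepsilon_l$ are i.i.d. standard normal and independent of $\mathcal D$. So (12) with $j=0$ and $\lambda=0$ gives
$$\mathbb E[(\nu-\mu)^2\mid\mathcal D]\le2\Delta+o_{L^1}(1).\tag{13}$$

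The $\Gamma_j$ are the autocovariances of a stationary linear process, so the sequence $(Y_j)$ is positive semidefinite. On $\ell^2$, let $\mathsf T=(Y_{j-l})_{j,l\ge1}$, and define the $\mathcal D$-measurable quantities
$$c=(I+\mathsf T)^{-1}(Y_j)_{j\ge1},\qquad v=Y_0-\sum_{j\ge1}c_jY_j .$$
The number $v$ is a Schur complement, and $\max(0,Y_0-\Delta)\le v\le Y_0$.

Positive semidefinite sequences with $|Y_j|\le C\theta^{|j|}$ form a compact subset of $\ell^1$, and $c\in\ell^2$ depends continuously on them. Thus $\sum_{j>n}c_j^2\to0$ uniformly.

From (12) with $j=0$, subtract $c_j$ times (12) for $j=1,\dots,n$. The coefficient of $\varepsilon_l$ becomes $c_l\mathbf 1_{l\le n}$, up to a $\mathcal D$-measurable vector whose $\ell^2$ norm tends to zero. Hence
$$\mathbb E[(z-\hat\nu)e^{i\lambda z}\mid\mathcal E]=i\lambda v\,\mathbb E[e^{i\lambda z}\mid\mathcal E]+o_{L^2}(1),\qquad\hat\nu=\mu+\sum_{j=1}^nc_j(\zeta_j+\varepsilon_j).$$
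The variable $\hat\nu$ is $\mathcal E$-measurable, and $\lambda=0$ shows that $\hat\nu-\nu\to0$ in $L^2$.

The display is a linear differential equation for the conditional characteristic function. Solving it gives $\mathbb E[e^{i\lambda(z-\nu)}\mid\mathcal E]-e^{-\lambda^2v/2}\to0$ in $L^2$. Given $\mathcal E$, the variable $z-\nu$ is $R$-subgaussian by strong log-concavity. Therefore $\varrho'=\operatorname{law}(z\mid\mathcal E)$ satisfies
$$\mathbb E\,W_2^2\big(\varrho',\mathcal N(\nu,v)\big)\to0.\tag{14}$$
The second claim of the lemma follows from (13), (14), $|v-Y_0|\le\Delta$, and convexity of $W_2^2$.

**Part III. The information.** By (14) and Lemma 4.3(c),
$$\mathbb E[e^{i\lambda\nu}\mid\mathcal D]\,e^{-\lambda^2v/2}\longrightarrow e^{-\lambda^2p/2}$$
in probability. Also, $v\le\operatorname{tr}_d\Lambda\to p$. So the Lévy distance between the law of $\nu$ given $\mathcal D$ and $\mathcal N(0,(p-v)_+)$ tends to zero in probability. By (14) and Lemma C.1,
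$$\mathbb E[\mathcal I(\varrho')\mid\mathcal D]=H(v)+o_{L^1}(1).$$

It remains to remove the unquantized values. The difference $\mathcal I(\varrho_t)-\mathbb E[\mathcal I(\varrho')\mid\mathcal D_t]$ is the mutual information between $y_t$ and $\mathcal E$ given the value of $\mathcal D_t$, so it is nonnegative. Both $\mu$ and $v$ are $\mathcal D_t$-measurable. By data processing, the difference is at most the conditional mean of
$$\mathrm{KL}\big(\varrho'*\mathcal N(0,1)\,\|\,\mathcal N(\mu,1+v)\big)\le\tfrac12W_2^2(\varrho',\mathcal N(\mu,v))=\tfrac12W_2^2(\varrho',\mathcal N(\nu,v))+\tfrac12(\nu-\mu)^2 .$$
The inequality follows from convexity of KL along an optimal coupling. Given $\mathcal D$, the mean of this bound is at most $\Delta+o_{L^1}(1)$, by (13) and (14). Finally, $|H(v)-H(Y_0)|\le\Delta/2$. ∎

## D Proof of the evolution of the information

*Proof of Lemma 4.5.* (a) By (10), $\partial_jU=\mathbb E[Y_j(t)\mid\mathcal X_t]$. Since $0\preceq\Sigma_t\preceq I$, (10) also gives $|\partial_j\partial_kU|\le C\theta^{j+k}$. Both bounds follow.

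(b) Fix $\mathcal X_t$, and let $m$ be the posterior mean given $O$. The gradient of $Y_j$ with respect to $O$ is
$$d^{-1}M(h)^{1/2}\operatorname{Cov}\big(w,(w-m)^\top\Gamma_j(w-m)\mid\mathcal D_t\big).$$
By the Poincaré inequality for the posterior, its norm is at most $C\theta^j/\sqrt d$. The law of $O$ given $\mathcal X_t$ has Poincaré constant at most $1+\|M(h)\|$. Hence $\operatorname{Var}(Y_j\mid\mathcal X_t)\le C\theta^{2j}/d$.

(c) Let $\gamma$ be the standard Gaussian density and $f_t$ the density of $O$ given $\mathcal X_t$. The logarithmic ratio of the posterior given $\mathcal D_t$ to the prior, evaluated at the true $w$, is
$$J_t=\log\pi_t(w)-\log\gamma(w)+\log\gamma(g)-\log f_t(O).$$
Its conditional mean given $\mathcal X_t$ is $d\,U(t/d,h)$. If $X$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}\log f(X)\le d$ (Fradelizi et al., 2016). Applying this to each of the four terms gives
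$$\|J_t-d\,U(t/d,h)\|_{L^2}\le4\sqrt d.\tag{15}$$

By Bayes' rule, the increment of $J_t$ is
$$\alpha_t=J_{t+1}-J_t=-\log\int\frac{\ell_{z'}(y_t)}{\ell_{z_t}(y_t)}\,d\varrho_t(z'),$$
and $\mathbb E[\alpha_t\mid\mathcal D_t]=\mathcal I(\varrho_t)$. We have $\mathbb Ee^{-\alpha_t}\le1$. With $\bar\varepsilon=\mathbb E[\xi_{t+1,1}\mid y_t,z_t]$, Jensen's inequality gives
$$\alpha_t\le\int\big[(z_t-z')\bar\varepsilon+\tfrac12(z_t-z')^2\big]\,d\varrho_t(z').$$
Since $\varrho_t$ is $R$-subgaussian about its mean, these two bounds give $\mathbb E\alpha_t^2\le C$.

Put $t_0=K+2n$, $\bar\alpha_t=\mathbb E[\alpha_t\mid\mathcal D_{t-2n}]$, and $X_t=\sum_{l=t_0}^{t-1}(\alpha_l-\bar\alpha_l)$. Up to $O_{L^2}(n)$, we have
$$X_t=J_{t-2n}-J_0-\sum_{l=t_0}^{t-1}\bar\alpha_l .$$
By (15), $X_t$ is therefore within $C\sqrt d$ in $L^2$ of a $\mathcal D_{t-2n}$-measurable variable. That variable is orthogonal to $\alpha_t-\bar\alpha_t$, so $\mathbb EX_{t+1}^2-\mathbb EX_t^2\le C\sqrt d$. Thus $\mathbb EX_t^2\le Cd^{3/2}$ for $t\le\bar N$.

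Using (15) again, increments of $U$ equal the corresponding sums of $\bar\alpha_t/d$ up to $o_P(1)$. The first $t_0$ steps, and a shift of time by $2n$, contribute $O(n/d)$. Lemma 4.4 and part (b) now give (c). ∎

## E Proof of the transformer construction

*Proof of Proposition 4.6.* We adapt the gradient-descent construction of von Oswald et al. (2023). Token $t$ carries a register $Z_t\in\mathbb R^d$, initially zero. One layer performs
$$Z_t\leftarrow(1-\eta)Z_t+\sqrt{2\eta}\,G\psi_t+\eta\sum_{l<N}\big(\partial_z\log\ell_z(x_{l+1})\big|_{z=Z_l}\big)\,\psi_l^\top\psi_t .$$
The sum is one linear attention head, whose values are computed token-wise. The matrix $G$ is a weight of the layer. For now, draw these matrices independently with i.i.d. standard normal entries.

Then $Z_t=W\psi_t$ throughout, where each row of $W$ runs the unadjusted Langevin algorithm for the posterior of the corresponding row of $\sqrt dA/\omega$. Since $\sigma$ is bounded, the potential is 1-strongly convex and $L$-smooth with $L=O(d)$.

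For $\eta\le2/(1+L)$, the $W_2$ error after $k$ steps is at most $(1-\eta)^k$ times the initial error plus $1.65L\sqrt{\eta d}$ (Dalalyan and Karagulyan, 2019, Theorem 1). The squared initial error has mean $d$. With $\eta=d^{-4}$ and $k=d^5$, the mean squared $W_2$ error is $O(1/d)$.

Repeat this block $d$ times with fresh weights, resetting the registers each time. Let $\bar\mu$ be the average of the $d$ final values of $Z_N$. Since $|\psi_N|$ is bounded, each $\bar\mu_i$ has mean squared distance $O(1/d)$ from the posterior mean of $(Ax_N)_i$.

The risk of the prediction exceeds $\mathcal R_{d,N}$ by the mean KL divergence, per coordinate, from the posterior predictive law to the prediction. As in Part III of the proof of Lemma 4.4, this is at most $\frac12\mathbb EW_2^2(\varrho_N,\mathcal N(\bar\mu_1,v_*))$. That quantity tends to zero by Theorem 4.1. The bound holds on average over the matrices $G$, so it holds for some fixed choice of them. ∎
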